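# A SHARP EIGENVALUE CONDITION FOR QUASI-ASSOCIATION IN REGRESSION ON GAUSSIAN FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Limit theorems for kernel estimators with quasi-associated functional data often assume that, in some orthonormal basis, the observations are quasi-associated with exponentially decreasing covariance coefficients. We determine for which covariance operators this can be guaranteed. Let $a_1\ge a_2\ge\dots>0$ be the eigenvalues of the covariance operator of the curves. If $\sum_j\sqrt j\,a_j<\infty$, the assumption holds for every Lipschitz regression model whose covariates form a stationary Gaussian sequence with exponentially decreasing correlations and with autocovariances uniformly of rank at least two. If the series diverges, there is a Gaussian autoregression of this kind, with the same covariance operator, whose coefficients are infinite in every orthonormal basis. For fractional Brownian curves the critical Hurst index is $1/4$. The main step is to show that, for positive $\sigma_j\downarrow0$, all operators on a real Hilbert space with singular values at most $\sigma_j$ have an absolutely summable matrix in some orthonormal basis if and only if $\sum_j\sqrt j\,\sigma_j<\infty$.

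**Keywords:** quasi-associated data, functional time series, principal components, absolutely summable matrices.

## 1. Introduction

Functional data are often recorded in sequence, so that their nonparametric analysis needs a model of dependence. The kernel estimator of a conditional distribution given a curve was studied for independent observations by Ferraty, Laksaci, and Vieu (2006). Quasi-association was introduced by Bulinski and Suquet (2001) to treat positive and negative association together, and Shashkin (2002) showed that Gaussian systems have this property. Douge (2010, 2018) carried it over to Hilbert spaces by means of coordinates, as Burton, Dabrowski, and Dehling (1986) had done for association. It has since been used for the conditional hazard function (Tabti and Aït Saidi, 2018) and for the conditional distribution (Daoudi and Mechab, 2019). Hamri, Dib, and Rabhi (2022) gave an almost complete rate for the latter. Their assumption (H5) requires quasi-association with exponentially decreasing covariance coefficients.

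The estimator does not involve a basis, but this assumption does. Its coefficients add up the absolute values of all the matrix entries of an autocovariance operator. Examples are given by Douge (2010), but we know of no criterion for a suitable basis to exist, and two difficulties stand in the way. First, the two classical sources of quasi-association are restrictive: association imposes signs on all covariances, and joint normality of curve and response forces a linear regression. Second, bounding the entries one at a time requires $\sum_j\sqrt{a_j}<\infty$, which already excludes Brownian curves.

The aim of this work is to decide when the assumption can be met. Consider Lipschitz regression on a stationary Gaussian sequence whose correlations decrease exponentially and whose autocovariances are uniformly of rank at least two. Theorem 4.1 shows that all such models with a given covariance operator satisfy the assumption if and only if
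$$\sum_j\sqrt j\,a_j<\infty .$$
No sign condition is needed. Theorem 4.2 shows that principal components minimise the worst-case covariance coefficient up to an absolute constant, even against bases chosen with full knowledge of the dependence. This gives one answer to the question of an optimal basis for dependent curves, raised by Hörmann and Kokoszka (2010). Theorem 4.3 treats non-Gaussian sequences, for the covariance inequality that the statistical proofs use.

The difficult part is necessity, because every basis has to be excluded at once. We use a comparison of volumes in the manner of Gluskin (1981) and of Herrero and Szarek (1986). We combine it with sampling from an isotropic measure, as in Rudelson (1999), and with Warren's count of sign patterns, which Pudlák and Rödl (1994) applied to matrix rigidity. The mere existence of a trace class operator with no summable matrix is not claimed as new. To our knowledge, the exact condition is.

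## 2. The model

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space. Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary, square integrable sequence in $\mathcal E=\mathcal H\times\mathbb R$. The estimator that motivates the problem is
$$\hat F^x(y)=\frac{\sum_{i=1}^nK(h_K^{-1}\|x-X_i\|)\,H(h_H^{-1}(y-Y_i))}{\sum_{i=1}^nK(h_K^{-1}\|x-X_i\|)},$$
where $K$ is a kernel, $H$ is a distribution function and $h_K,h_H$ are bandwidths.

Define the autocovariance operators and the linear correlation coefficients by
$$\langle u,\Gamma_kw\rangle=\operatorname{Cov}(\langle X_k,u\rangle,\langle X_0,w\rangle),\qquad \rho_k=\sup_{u,w\ne0}\big|\operatorname{Corr}(\langle X_k,u\rangle,\langle X_0,w\rangle)\big|.$$
The operator $\Gamma=\Gamma_0$ is assumed injective. It has eigenvalues $a_1\ge a_2\ge\dots>0$ and an orthonormal basis $v=(v_j)$ of eigenvectors. Put
$$S(\Gamma)=\sum_{j\ge1}\sqrt j\,a_j,\qquad \mathcal B(\Gamma)=\{\Gamma^{1/2}R\,\Gamma^{1/2}:\|R\|\le1\}.$$
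An operator $T$ belongs to $\mathcal B(\Gamma)$ exactly when $|\langle u,Tw\rangle|\le\|\Gamma^{1/2}u\|\|\Gamma^{1/2}w\|$ for all $u,w$. Hence $\Gamma_k\in\rho_{|k|}\mathcal B(\Gamma)$.

We write $\|T\|$ for the operator norm, $\|T\|_2$ for the Hilbert–Schmidt norm and $s_1(T)\ge s_2(T)\ge\dots$ for the singular values. For an orthonormal basis $e=(e_l)$ we write
$$T_{ll'}=\langle e_l,Te_{l'}\rangle,\qquad \|T\|_e=\sum_{l,l'}|T_{ll'}|.$$

## 3. Assumptions

**Definition 3.1** (Douge, 2018, with the norm used by Hamri et al., 2022). Let $e$ be an orthonormal basis of $\mathcal E$ and let $Z_i^l=\langle Z_i,e_l\rangle$. The sequence is *quasi-associated in $e$* if, for all $d\ge1$, all finite disjoint $I,J\subset\mathbb Z$ and all bounded Lipschitz functions $f$ of $(Z_i^l)_{i\in I,l\le d}$ and $g$ of $(Z_j^l)_{j\in J,l\le d}$,
$$|\operatorname{Cov}(f,g)|\le \operatorname{Lip}_1(f)\operatorname{Lip}_1(g)\sum_{i\in I}\sum_{j\in J}\sum_{l,l'\le d}|\operatorname{Cov}(Z_i^l,Z_j^{l'})|. \tag{1}$$
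Here $\operatorname{Lip}_1$ is the Lipschitz constant for the $\ell^1$ norm.

By truncation, (1) extends to unbounded Lipschitz functions. The covariance coefficients are
$$\lambda_{ij}=\sum_{l,l'\ge1}|\operatorname{Cov}(Z_i^l,Z_j^{l'})|,\qquad \lambda_k=\sum_{|j|\ge k}\lambda_{0j}\quad(k\ge1).$$
The assumption under study is the following.

**(Q)** There is an orthonormal basis of $\mathcal E$ in which $(Z_i)$ is quasi-associated and $\lambda_k\le\mathcal Ce^{-\alpha k}$ for some $\mathcal C,\alpha>0$.

In statistical proofs, (1) is used through its consequence (Douge, 2018, Lemma 3.1)
$$|\operatorname{Cov}(f(Z_i,i\in I),g(Z_j,j\in J))|\le\operatorname{Lip}_2(f)\operatorname{Lip}_2(g)\sum_{i\in I}\sum_{j\in J}\lambda_{ij}, \tag{2}$$
where $\operatorname{Lip}_2$ refers to the norm $\sum_i\|z_i\|$.

We consider the following models.

**(H1)** The sequence $(X_i)$ is centred and Gaussian, and $\rho_k\le\mathcal Ce^{-\alpha k}$ for some $\mathcal C,\alpha>0$.

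**(H2)** There is $\delta>0$ such that $s_2(\Gamma_k)\ge\delta\rho_k$ for all $k\ge1$.

**(H3)** $Y_i=r(X_i,\varepsilon_i)$, where the $\varepsilon_i$ are i.i.d. and independent of $(X_i)$, and every $r(\cdot,t)$ is $L$-Lipschitz on $\mathcal H$.

Assumption (H2) is what we mean by "uniformly of rank at least two". It holds when each $\Gamma_k$ is a scalar multiple of $\Gamma$. It also holds when the dependence has finite range and no $\Gamma_k$ has rank one. It excludes autocovariances that are asymptotically of rank one. Proposition 4.1 shows that it cannot simply be removed from our construction.

Below, $c$ and $\mathcal C$ denote positive constants that may change from line to line.

## 4. Main results

**Theorem 4.1.** Let $\Gamma$ be an injective covariance operator on $\mathcal H$.

(a) If $S(\Gamma)<\infty$, every model satisfying **(H1)-(H3)** with covariance operator $\Gamma$ satisfies **(Q)**. The basis can be taken of the form
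$$e_1,\dots,e_m,\ (0,1),\ v_{m+1},v_{m+2},\dots, \tag{3}$$
where $e_1,\dots,e_m$ span the same space as $v_1,\dots,v_m$. It depends only on $\Gamma$, $\delta$ and $L$.

(b) If $S(\Gamma)=\infty$, there is a stationary Gaussian autoregression $X_i=AX_{i-1}+W_i$, with $\|A\|\le1/2$ and covariance operator $\Gamma$, that satisfies **(H1)-(H2)** and has the following property. For every square integrable response and every orthonormal basis of $\mathcal E$, one has $\lambda_{01}=\infty$. In particular **(Q)** fails.

Fractional Brownian motion on $[0,1]$ with Hurst index $\theta$ has $a_j\asymp j^{-1-2\theta}$ (Bronski, 2003). So (a) applies for $\theta>1/4$, which includes Brownian motion, and (b) applies for $\theta\le1/4$.

The proof rests on five intermediate results. In Lemmas 4.1 and 4.5, $\Gamma$ may be any positive, injective, compact operator.

**Lemma 4.1.** For $T\in\mathcal B(\Gamma)$ we have $\|T\|_v\le\mathcal C\,S(\Gamma)$, with an absolute constant. If $e_l=v_l$ for all $l>m$, then $\|T\|_e\le m\|T\|_v$.

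**Lemma 4.2.** Let $\delta>0$. There is $\gamma>0$ such that, for all large $m$, the span of $v_1,\dots,v_m$ has an orthonormal basis $e_1,\dots,e_m$ with the following properties for every $T\in\mathcal B(\Gamma)$.

(i) If $s_2(T)\ge\delta$, then for all $\xi,\zeta\in[-1,1]^m$,
$$\Big|\sum_{l,l'\le m}\xi_l\zeta_{l'}T_{ll'}\Big|\le\sum_{l,l'\le m}|T_{ll'}|-\gamma m .$$

(ii) If $s_1(T)\ge\delta$, then $\sum_{l,l'\le m}|T_{ll'}|\ge\gamma m$.

Given an orthonormal basis $e$ of $\mathcal H$, put
$$N_{d,L}(x)=\sum_{l\le d}|\langle x,e_l\rangle|+L\|x\|,\qquad \mathcal D_{d,L}=\Big\{\sum_{l\le d}\xi_le_l+w:\ |\xi_l|\le1,\ \|w\|\le L\Big\}.$$

**Lemma 4.3.** Let $(X_i)$ be Gaussian. Let $\Phi$ on $\mathcal H^I$ and $\Psi$ on $\mathcal H^J$ be 1-Lipschitz for $\sum_iN_{d,L}(x_i)$ and $\sum_jN_{d',L'}(x_j)$ respectively. Then
$$|\operatorname{Cov}(\Phi(X_i,i\in I),\Psi(X_j,j\in J))|\le\sum_{i\in I}\sum_{j\in J}\ \sup_{u\in\mathcal D_{d,L},\,u'\in\mathcal D_{d',L'}}|\langle u,\Gamma_{i-j}u'\rangle|.$$

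A finite or countable family $(u_l)$ in $\mathbb R^n$ is a *Parseval frame* if $\sum_lu_lu_l^{\top}=I$. An array $(B_{ll'})$ has *rank at most $r$* if $B_{ll'}=\langle x_l,y_{l'}\rangle$ for some vectors $x_l,y_{l'}\in\mathbb R^{r}$.

**Lemma 4.4.** There are absolute constants $c_0\in(0,1)$ and $n_0$ with the following property. For every $n\ge n_0$ there is an $n\times n$ matrix $R$ with $\|R\|\le1$ such that
$$\sum_{l,l'}\|u_l\|\,\|u_{l'}\|\,\big|\langle u_l,Ru_{l'}\rangle+B_{ll'}\big|\ge c_0n^{3/2} \tag{4}$$
for every Parseval frame $(u_l)$ of $\mathbb R^n$ and every array $B$ of rank at most $\lfloor c_0n\rfloor$.

**Lemma 4.5.** There is an operator $T\in\mathcal B(\Gamma)$, block diagonal in the basis $v$ with finite blocks, such that:

(i) $v_1$ and $v_2$ each form a block, $Tv_1=a_1v_1$, $Tv_2=a_2v_2$, and $\|T\Gamma^{-1}\|\le1$;

(ii) $\|T\|_e\ge c\,S(\Gamma)$ for every orthonormal basis $e$ of $\mathcal H$, with an absolute constant;

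(iii) if $S(\Gamma)=\infty$, then $\|T\oplus0+V\|_e=\infty$ for every orthonormal basis $e$ of $\mathcal E$ and every operator $V$ on $\mathcal E$ of rank at most two.

**Proof of Theorem 4.1.** (a) Put $\beta_m=\{a_1(ma_1+\operatorname{tr}\Gamma)\}^{1/2}$. Choose $m$ so large that Lemma 4.2 applies and
$$2L\beta_m+L^2a_1\le\gamma m. \tag{5}$$
Take $e_1,\dots,e_m$ from that lemma and set $e_l=v_l$ for $l>m$.

If $\xi\in\mathcal D_{d,0}$, then $\|\Gamma^{1/2}\xi\|^2\le ma_1+\operatorname{tr}\Gamma$. So for $T\in\mathcal B(\Gamma)$ and $\|w\|,\|w'\|\le L$,
$$|\langle\xi,Tw\rangle|\le L\beta_m,\qquad|\langle w,T\xi\rangle|\le L\beta_m,\qquad|\langle w,Tw'\rangle|\le L^2a_1. \tag{6}$$

We check (1) in the basis (3). If the truncation does not contain the response, (1) is Lemma 4.3 with $L=L'=0$.

Otherwise the truncation contains the response and $d\ge m$ coordinates of the curve. Assume $\operatorname{Lip}_1(f),\operatorname{Lip}_1(g)\le1$, and let $\Phi$ and $\Psi$ be obtained from $f$ and $g$ by integrating out the $\varepsilon_i$. Since $I$ and $J$ are disjoint, $\operatorname{Cov}(f,g)=\operatorname{Cov}(\Phi,\Psi)$. Both functions are 1-Lipschitz for the sum of the $N_{d,L}$.

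Fix $i\ne j$. If $\rho_{|i-j|}=0$, this pair contributes nothing in Lemma 4.3. Otherwise $T=\Gamma_{i-j}/\rho_{|i-j|}$ belongs to $\mathcal B(\Gamma)$, and $s_2(T)\ge\delta$. By Lemma 4.2(i), (6) and (5), for $u,u'\in\mathcal D_{d,L}$,
$$|\langle u,Tu'\rangle|\le\sum_{l,l'\le d}|T_{ll'}|-\gamma m+2L\beta_m+L^2a_1\le\sum_{l,l'\le d}|T_{ll'}|.$$
Lemma 4.3 now gives (1).

It remains to bound the coefficients. Apply Lemma 4.3 to the functions $\sum_{l\le d}\pm\langle x,e_l\rangle$ and $\mathbb Er(x,\varepsilon_0)$, use (6), and let $d\to\infty$. This bounds the terms of $\lambda_{ij}$ that involve the response. With Lemma 4.1 for the other terms,
$$\lambda_{ij}\le\big(\mathcal CmS(\Gamma)+2L\beta_m+L^2a_1\big)\rho_{|i-j|}\qquad(i\ne j).$$
Then **(H1)** gives **(Q)**.

(b) Take $T=\Gamma^{1/2}R\,\Gamma^{1/2}$ from Lemma 4.5 and put $A=\frac12T\Gamma^{-1}$. Let the $W_i$ be i.i.d. centred Gaussian with covariance operator
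$$\Gamma-A\Gamma A^*=\Gamma^{1/2}\big(I-\tfrac14RR^*\big)\Gamma^{1/2}\ge0 .$$
The process $X_i=\sum_{t\ge0}A^tW_{i-t}$ has covariance operator $\Gamma$, and $\Gamma_k=2^{-k}\Gamma^{1/2}R^k\Gamma^{1/2}$ for $k\ge1$. By Lemma 4.5(i), $\rho_k=2^{-k}$ and $s_2(\Gamma_k)\ge a_22^{-k}$. Thus **(H1)-(H2)** hold.

The lag one autocovariance operator of $(Z_i)$ differs from $\frac12T\oplus0$ by an operator of rank at most two. Lemma 4.5(iii) gives $\lambda_{01}=\infty$. ∎

Lemmas 4.1 and 4.5(ii) also give the size of the best possible coefficient.

**Theorem 4.2.** There are absolute constants $c,\mathcal C>0$ such that, for every injective covariance operator $\Gamma$,
$$c\,S(\Gamma)\le\sup_{T\in\mathcal B(\Gamma)}\ \inf_e\|T\|_e\le\sup_{T\in\mathcal B(\Gamma)}\|T\|_v\le\mathcal C\,S(\Gamma).$$
The infimum runs over all orthonormal bases of $\mathcal H$.

**Corollary 4.1.** Let $\sigma_j\downarrow0$ be positive numbers. Every operator $T$ on $\mathcal H$ with $s_j(T)\le\sigma_j$ for all $j$ has an absolutely summable matrix in some orthonormal basis if and only if $\sum_j\sqrt j\,\sigma_j<\infty$. In particular, every operator of the Schatten class $S_p$ has such a matrix if and only if $p\le2/3$.

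**Proof.** Suppose that the series converges. Put $\Gamma=|T|+|T^*|+\Gamma'$, where $\Gamma'$ is positive and injective with eigenvalues $2^{-j}$. The singular value decomposition gives
$$|\langle u,Tw\rangle|^2\le\langle u,|T^*|u\rangle\langle w,|T|w\rangle,$$
so $T\in\mathcal B(\Gamma)$. Weyl's inequality gives $a_{3j-2}\le2\sigma_j+2^{-j}$. Hence $S(\Gamma)<\infty$, and Lemma 4.1 applies.

If the series diverges, apply Lemma 4.5 with $a_j=\sigma_j$. The resulting operator has $s_j(T)\le\sigma_j$, because $T=(T\Gamma^{-1})\Gamma$.

Finally, $\sum_j\sigma_j^{2/3}<\infty$ implies $\sigma_j=O(j^{-3/2})$, and hence $\sqrt j\,\sigma_j=O(\sigma_j^{2/3})$. On the other hand, $(j^{-3/2})$ belongs to $\ell^p$ for every $p>2/3$. ∎

For non-Gaussian sequences we obtain the working inequality (2), though not (1) for every $d$. In the next theorem and its corollary, $\Gamma$, $\Gamma_k$ and $\rho_k$ are those of $(Z_i)$ itself, and $\Gamma$ is again injective.

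**Theorem 4.3.** Assume that $S(\Gamma)<\infty$ and that $\|\Gamma_k\|\ge\delta\rho_k$ for all $k\ge1$ and some $\delta>0$. The following are equivalent.

(a) For some $\kappa<\infty$, inequality (2) holds with $\kappa\rho_{|i-j|}$ in place of $\lambda_{ij}$.

(b) In some orthonormal basis, inequality (2) holds and $\lambda_{ij}\le\mathcal C\rho_{|i-j|}$ for $i\ne j$.

**Proof.** Clearly (b) implies (a). Conversely, take the basis of Lemma 4.2 with $\gamma m\ge\kappa$, and complete it by $v_{m+1},v_{m+2},\dots$ Lemmas 4.2(ii) and 4.1 give
$$\kappa\rho_{|i-j|}\le\lambda_{ij}\le\mathcal CmS(\Gamma)\rho_{|i-j|}.\qquad∎$$

**Corollary 4.2.** Let $Z_i=\chi(\varepsilon_i,\dots,\varepsilon_{i-q})$, with $\chi$ measurable and the $\varepsilon_i$ i.i.d. If $S(\Gamma)<\infty$ and $\Gamma_1,\dots,\Gamma_q$ are nonzero, then (b) holds.

**Proof.** Here $\rho_k>0$ for $1\le k\le q$ and $\rho_k=0$ for $k>q$, so it suffices to check (a). Let $f^{(t)}$ be $f$ evaluated after replacing $\varepsilon_t$ by an independent copy. Orthogonality of martingale differences gives the Efron–Stein type bound
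$$|\operatorname{Cov}(f,g)|\le\sum_t\|f-f^{(t)}\|_{L^2}\|g-g^{(t)}\|_{L^2}.$$
Also $\|f-f^{(t)}\|_{L^2}\le2(\operatorname{tr}\Gamma)^{1/2}\operatorname{Lip}_2(f)\,|I\cap[t,t+q]|$. Only pairs with $|i-j|\le q$ contribute to the sum, each at most $q+1$ times, and (a) follows. ∎

**Proposition 4.1.** Let $(X_i)$ be centred and Gaussian, with $\Gamma_k$ of rank one for some $k\ge1$. Then there is a Lipschitz function $r$ such that $(X_i,r(X_i))$ is not quasi-associated in any basis formed by an orthonormal basis of $\mathcal H$ and the vector $(0,1)$.

## 5. Proof of technical lemmas

We use three known results.

**Lemma 5.1** (Houdré, Pérez-Abreu, and Surgailis, 1998). Let $(U,U')$ be a centred finite-dimensional Gaussian vector and let $\Lambda=\mathbb E[UU'^{\top}]$. Let $\Phi,\Psi$ be continuously differentiable with bounded gradients. If $U''$ is a copy of $U'$ independent of $(U,U')$, then
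$$\operatorname{Cov}(\Phi(U),\Psi(U'))=\int_0^1\mathbb E\big\langle\nabla\Phi(U),\Lambda\nabla\Psi(tU'+\sqrt{1-t^2}\,U'')\big\rangle\,dt .$$

**Lemma 5.2** (Warren, 1968). Consider $t$ real polynomials of degree at most two in $\ell\le t$ variables. At the points where none of them vanishes, they take at most $(8et/\ell)^{\ell}$ different sign patterns.

**Lemma 5.3** (Davidson and Szarek, 2001). If $G$ is an $n\times n$ matrix with independent standard normal entries, then $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$.

We also use the fact that a Euclidean ball of radius $t$ in $\mathbb R^N$ is covered by $(1+2t/t')^N$ balls of radius $t'$. Throughout, we set
$$D_k=\{2^k,\dots,2^{k+1}-1\},\qquad t_k^2=2^{3k/2}a_{2^k}\qquad(k\ge0).$$
Since $(a_j)$ is nonincreasing, $\sum_kt_k^2\asymp S(\Gamma)$ with absolute constants.

**Proof of Lemma 4.1.** In the basis $v$ we have $T_{ll'}=\sqrt{a_la_{l'}}\,R_{ll'}$, and every row and column of $R$ has Euclidean norm at most one. For $k\le k'$, the Cauchy–Schwarz inequality gives
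$$\sum_{l\in D_k}\sum_{l'\in D_{k'}}|R_{ll'}|\le2^{k+k'/2},$$
and the same bound holds for the transposed block. Therefore
$$\|T\|_v\le2\sum_{k\le k'}t_kt_{k'}2^{-(k'-k)/4}\le\frac{2}{1-2^{-1/4}}\sum_kt_k^2 .$$
The second assertion follows from $\sum_l|\langle e_l,v_j\rangle|\le\sqrt m$, which holds for every $j$. ∎

**Proof of Lemma 4.2.** For independent standard normal variables $g_1,g_2$, put
$$4\gamma=\sqrt{2/\pi}\;\mathbb E\big[(a_1^2g_1^2+\delta^2g_2^2/4)^{1/2}-a_1|g_1|\big].$$
Then $0<4\gamma\le\delta/\pi$. Let $P$ be the projection on the span of $v_1,\dots,v_p$, which we identify with $\mathbb R^p$, and let $T'=PTP$. For $T\in\mathcal B(\Gamma)$,
$$\|T-T'\|_2\le2\Big(a_1\sum_{j>p}a_j\Big)^{1/2}.$$
Fix $p\ge2$ so that this bound is at most $\gamma$, and hence at most $\delta/2$. In any orthonormal basis we then have
$$\sum_{l,l'\le m}|T_{ll'}-T'_{ll'}|\le\gamma m. \tag{7}$$

For each large $m$, choose $x_1,\dots,x_m\in\mathbb R^p$ with $m^{-1}\sum_lx_lx_l^{\top}=I$, in such a way that their empirical law converges weakly to $N(0,I)$ as $m\to\infty$. An i.i.d. normal sample, multiplied by the inverse square root of its empirical second moment matrix, has these properties almost surely.

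The $p\times m$ matrix with columns $x_l/\sqrt m$ has orthonormal rows, so it can be completed to an orthogonal matrix. This gives an orthonormal basis $e_1,\dots,e_m$ with $Pe_l=x_l/\sqrt m$. In this basis $T'_{ll'}=m^{-1}\langle x_l,T'x_{l'}\rangle$.

Let $g,g'$ be independent standard normal vectors in $\mathbb R^p$. The second moments of the empirical laws are bounded, which gives uniform integrability and equicontinuity in $T'$. Hence, uniformly over $p\times p$ matrices with $\|T'\|\le a_1$,
$$\frac1m\sum_{l,l'\le m}|T'_{ll'}|\longrightarrow\mathbb E|\langle g,T'g'\rangle|=\sqrt{2/\pi}\;\mathbb E\Big(\sum_js_j(T')^2g_j^2\Big)^{1/2}. \tag{8}$$
In the same way, $\sup_{\|u\|=1}m^{-1}\sum_l|\langle u,x_l\rangle|\to\sqrt{2/\pi}$. This supremum bounds $\|m^{-1}\sum_l\xi_lx_l\|$ for $\xi\in[-1,1]^m$, so
$$\frac1m\Big|\sum_{l,l'\le m}\xi_l\zeta_{l'}T'_{ll'}\Big|\le\frac2\pi s_1(T')+o(1). \tag{9}$$

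In case (i), $s_2(T')\ge\delta/2$ and $s_1(T')\le a_1$. The function $s\mapsto(s^2g_1^2+\delta^2g_2^2/4)^{1/2}-s|g_1|$ is nonincreasing on $[0,\infty)$. So the limit in (8) exceeds $\frac2\pi s_1(T')$ by at least $4\gamma$. Combining (8), (9) and two uses of (7) proves (i) for large $m$.

In case (ii), the limit in (8) is at least $\frac2\pi s_1(T')\ge\delta/\pi\ge4\gamma$, and (7) proves (ii). ∎

**Proof of Lemma 4.3.** Replace each $X_i$ by its projection on the span of $e_1,\dots,e_N$, with $N\ge\max(d,d')$, and mollify $\Phi$ and $\Psi$ on that space. The Lipschitz bounds are preserved. Since $N_{d,L}$ is the support function of the closed convex set $\mathcal D_{d,L}$, each partial gradient of $\Phi$ lies in $\mathcal D_{d,L}$. Likewise, each partial gradient of $\Psi$ lies in $\mathcal D_{d',L'}$. Lemma 5.1 gives the bound. Both approximations converge in $L^2$, so the bound passes to the limit. ∎

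**Proof of Lemma 4.4.** We first fix the constants, in the following order. Choose an integer $\nu\ge9$ such that $\eta=\nu^{-1/2}$ satisfies
$$1104\,e^{3/2}\,\eta\,(1+2\pi/\eta)^{1/2}\le\tfrac14. \tag{10}$$
Next choose $\epsilon\in(0,1)$, then an integer $N$, then $c_0\in(0,1)$, so that
$$\epsilon\log\frac{e(1+4/\eta)}{\epsilon}\le\frac1{2\nu^2},\qquad\frac4{(N\eta)^2}\le\frac\epsilon3,\qquad\frac{3c_0}\eta\le\frac\epsilon3,\qquad2c_0\log\frac{4e(2N+3)}{c_0}\le\frac1{2\nu^2}. \tag{11}$$
Finally take $n_0\ge\max(1/c_0,3/\epsilon)$. For $n\ge n_0$, put $M=\nu n$ and $r=\lfloor c_0n\rfloor\ge1$.

Call an $n\times n$ matrix $R$ *compressible* if $\|R-\frac12I\|\le\frac14$ and (4) fails for some frame and some array $B$. We show that the compressible matrices form a small set.

*Step 1: reduction to $M$ vectors.* Let $R$ be compressible, and discard the zero vectors of the frame. Since $\sum_l\|u_l\|^2=n$, we can draw independent indices $l_1,\dots,l_M$ with probabilities $\|u_l\|^2/n$. Let $\Theta$ be the $n\times M$ matrix with columns $\eta\,u_{l_i}/\|u_{l_i}\|$, and set
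$$\tilde R=\Theta^{\top}R\Theta,\qquad\tilde B_{ii'}=\frac{\eta^2B_{l_il_{i'}}}{\|u_{l_i}\|\|u_{l_{i'}}\|}.$$
The matrix $\tilde B$ has rank at most $r$.

The matrix $\Theta\Theta^{\top}$ has mean $I$ and is a sum of $M$ independent matrices of Hilbert–Schmidt norm $\eta^2$. Hence $\mathbb E\|\Theta\Theta^{\top}-I\|_2^2\le\eta^2n$. The failure of (4) gives $\mathbb E|\tilde R_{ii'}+\tilde B_{ii'}|<c_0\eta^2n^{-1/2}$ for $i\ne i'$. By Markov's inequality, some draw satisfies both
$$\|\Theta\Theta^{\top}-I\|_2^2\le3\eta^2n,\qquad\sum_{i\ne i'}|\tilde R_{ii'}+\tilde B_{ii'}|<3c_0\nu n^{3/2}. \tag{12}$$

Fix this draw and write $\Theta=DW$, with $D=(\Theta\Theta^{\top})^{1/2}$ and $WW^{\top}=I$. Let $d_i$ be the eigenvalues of $D$. The product $d_id_j$ lies between $d_i^2$ and $d_j^2$. Therefore, in an eigenbasis of $D$,
$$\|DRD-R\|_2^2\le\sum_{i,j}\big[(d_i^2-1)^2+(d_j^2-1)^2\big]R_{ij}^2\le2\|D^2-I\|_2^2\le6\eta^2n .$$
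Consequently
$$\|\tilde R-W^{\top}RW\|_2\le3\eta\sqrt n,\qquad\|\tilde R\|_2\le2\sqrt n. \tag{13}$$

*Step 2: there are few possibilities for $\tilde R$.* Put $\tau=\eta\sqrt n/M$. The second inequality in (12) is strict. So we may perturb the two factors of $\tilde B$ and assume that no entry of $\tilde B$ is an integer multiple of $\tau$.

Let $\Omega$ be the set of pairs $(i,i')$ such that $i=i'$, or $|\tilde R_{ii'}+\tilde B_{ii'}|>\tau$, or $|\tilde R_{ii'}|>N\tau$. By (11), (12) and (13),
$$|\Omega|\le M^2\Big(\frac1M+\frac{3c_0}\eta+\frac4{(N\eta)^2}\Big)\le\epsilon M^2 .$$
We record three pieces of information.

- The set $\Omega$. There are at most $(e/\epsilon)^{\epsilon M^2}$ possibilities.
- An approximation of the restriction of $\tilde R$ to $\Omega$, with Euclidean error at most $\eta\sqrt n$. By (13), $(1+4/\eta)^{\epsilon M^2}$ possibilities suffice.
- The signs of all the numbers $\tilde B_{ii'}-t\tau$, for integers $|t|\le N+1$. These are $(2N+3)M^2$ quadratic polynomials in the $2rM\le2c_0M^2$ entries of the factors of $\tilde B$. By Lemma 5.2 and (11), there are at most $\exp(M^2/(2\nu^2))$ possibilities.

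By (11), there are at most $\exp(M^2/\nu^2)=e^{n^2}$ records in total.

Outside $\Omega$ we have $|\tilde B_{ii'}|\le(N+1)\tau$. There the signs determine $\tilde B_{ii'}$ within $\tau/2$, and hence $\tilde R_{ii'}$ within $3\tau/2$. So the record determines a matrix at Hilbert–Schmidt distance at most $2\eta\sqrt n$ from $\tilde R$. By (13), this matrix is at distance at most $5\eta\sqrt n$ from $W^{\top}RW$.

*Step 3: the record almost determines $R$ up to orthogonal conjugation.* Let $R$ and $R'$ be compressible with the same record. Put
$$\Delta=W^{\top}RW-W'^{\top}R'W',\qquad\omega=10\eta\sqrt n,$$
so that $\|\Delta\|_2\le\omega$. Let $Q=WW'^{\top}$, with singular values $q_i\le1$. We have
$$\Delta(I-W^{\top}W)=-W'^{\top}R'W'(I-W^{\top}W)$$
and $\|R'^{-1}\|\le4$. Hence
$$\sum_i(1-q_i)^2\le\sum_i(1-q_i^2)=\|W'(I-W^{\top}W)\|_2^2\le16\omega^2 .$$
An orthogonal polar factor $O$ of $Q$ therefore satisfies $\|Q-O\|_2\le4\omega$. Since $W'\Delta W'^{\top}=Q^{\top}RQ-R'$, we obtain
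$$\|R'-O^{\top}RO\|_2\le9\omega=90\eta\sqrt n .$$

Every rotation is the exponential of a skew-symmetric matrix of Hilbert–Schmidt norm at most $\pi\sqrt n$. On skew-symmetric matrices the exponential is 1-Lipschitz for this norm. So the orthogonal group has an $\eta\sqrt n$-net with at most $2(1+2\pi/\eta)^{n^2/2}$ points. Choosing one matrix $R$ for each record, we see that the compressible matrices are covered by at most
$$2e^{n^2}(1+2\pi/\eta)^{n^2/2}$$
Hilbert–Schmidt balls of radius $92\eta\sqrt n$.

*Step 4: comparison of volumes.* Take $R=\frac12I+G/(12\sqrt n)$, with $G$ as in Lemma 5.3. The unit ball of $\mathbb R^{n^2}$ has volume at most $(2\pi e/n^2)^{n^2/2}$, and the density of $G$ is at most $(2\pi)^{-n^2/2}$. So $R$ falls in a given ball of radius $92\eta\sqrt n$ with probability at most $(1104\sqrt e\,\eta)^{n^2}$.

By (10), $R$ falls in the union of the balls of Step 3 with probability at most $2\cdot4^{-n^2}$. By Lemma 5.3, $\|R-\frac12I\|>\frac14$ with probability at most $e^{-n/2}$. The sum of these two probabilities is less than one. Thus some $R$ with $\|R-\frac12I\|\le\frac14$ is not compressible, and it satisfies (4). ∎

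**Proof of Lemma 4.5.** Choose integers $\ell\ge1$ and $k_0\ge2$ with
$$2^{1-\ell}\le c_0/2,\qquad2^{k_0}\ge\max(n_0,8/c_0).$$
Among the residue classes modulo $\ell$ of the integers $k\ge k_0$, let $\mathcal K$ be one for which $\sum_{k\in\mathcal K}t_{k+1}^2$ is largest. For $k\in\mathcal K$ put
$$b_k=2^{3k/2}a_{2^{k+1}}\ \text{ if }S(\Gamma)<\infty,\qquad b_k=\min\big(1,2^{3k/2}a_{2^{k+1}}\big)\ \text{ otherwise}.$$
In the first case, $b_k\to0$ and $S(\Gamma)\le\mathcal C(a_1+\sum_{\mathcal K}b_k)$. In the second case, $\sum_{\mathcal K}b_k=\infty$.

Let $P_k$ be the projection on the span of $\{v_j:j\in D_k\}$. Let $R_k$ be the matrix of Lemma 4.4 with $n=2^k$, acting on this span. Define
$$T=a_1v_1\otimes v_1+a_2v_2\otimes v_2+\sum_{k\in\mathcal K}2^{-3k/2}b_kR_k .$$
Since $2^{-3k/2}b_k\le a_j$ for all $j\in D_k$, we have $T\in\mathcal B(\Gamma)$, and (i) holds.

Let $e$ be an orthonormal basis of $\mathcal H$ or of $\mathcal E$. In the latter case we extend $T$ and the $P_k$ by zero. Let $V$ have rank at most two. For each $k$, the vectors $u_l^k=P_ke_l$ form a Parseval frame of the range of $P_k$. The Cauchy–Schwarz inequality gives $\sum_k\|u^k_l\|\|u^k_{l'}\|\le1$. Therefore
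$$\|T+V\|_e\ge\sum_{k\in\mathcal K}\Lambda_k,\qquad\Lambda_k=\sum_{l,l'}\|u_l^k\|\|u_{l'}^k\|\,|(T+V)_{ll'}|. \tag{14}$$

Fix $k\in\mathcal K$ and write
$$T+V=2^{-3k/2}b_kR_k+T^-+T^+,$$
where $T^+$ is the sum of the blocks with index greater than $k$. The operator $T^-$ consists of $V$ and the earlier blocks, so its rank is at most $4+2^{1-\ell}2^k\le c_02^k$. Lemma 4.4 therefore applies to the first two terms. For the third term, since $\sum_l\|u_l^k\|^2=2^k$,
$$\sum_{l,l'}\|u_l^k\|\|u_{l'}^k\|\,|T^+_{ll'}|\le2^k\|T^+\|_2\le\sum_{k'\in\mathcal K,\,k'>k}2^{k-k'}b_{k'} .$$
Hence
$$\Lambda_k\ge c_0b_k-\sum_{k'\in\mathcal K,\,k'>k}2^{k-k'}b_{k'}.$$

Sum this inequality over $k\in\mathcal K$ with $k\le N$. In the subtracted terms, the total coefficient of $b_{k'}$ is at most $2^{1-\ell}$ if $k'\le N$, and at most $2^{N+1-k'}$ if $k'>N$. So (14) gives
$$\|T+V\|_e\ge\frac{c_0}2\sum_{k\in\mathcal K,\,k\le N}b_k-2\sup_{k\in\mathcal K,\,k>N}b_k .$$

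Let $N\to\infty$. If $S(\Gamma)=\infty$, the right-hand side tends to infinity, which proves (ii) and (iii) in that case. If $S(\Gamma)<\infty$, take $V=0$ and combine the limit with $\|T\|_e\ge\|T\|\ge a_1$ to obtain (ii). ∎

**Proof of Proposition 4.1.** Write $\langle\xi,\Gamma_k\zeta\rangle=\langle u,\xi\rangle\langle w,\zeta\rangle$, with $\|u\|=1$ and $w\ne0$, and put $U_i=\langle X_i,u\rangle$. Take a nonzero Lipschitz function $\psi$, with compact support in $(0,\infty)$, such that $\mathbb E[U_0\psi(U_0)]=0$. With $\psi^+=\max(\psi,0)$, we then have
$$\kappa=\mathbb E[U_0\psi^+(U_0)]/\mathbb EU_0^2>0.$$
Let $Y_i=t\psi(U_i)$ with $t>0$. By Gaussian regression, every $Y_i$ is uncorrelated with every coordinate of every $X_j$.

In a given basis of $\mathcal H$, let $u_l,w_l$ be the coordinates of $u,w$. Put $p_d=\sum_{l\le d}|u_l|$ and $q_d=\sum_{l\le d}|w_l|$. Consider
$$f=\sum_{l\le d}\operatorname{sign}(u_l)\langle X_k,e_l\rangle+Y_k^+,\qquad g=\sum_{l\le d}\operatorname{sign}(w_l)\langle X_0,e_l\rangle .$$
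Both have $\operatorname{Lip}_1\le1$, and $\operatorname{Cov}(f,g)=p_dq_d+t\kappa q_d$. The right-hand side of (1) is at most $p_dq_d+t^2\,\mathbb E\psi(U_0)^2$.

For large $d$ the truncation contains the response, and $q_d\ge\|w\|/2$. So (1) fails as soon as $t<\kappa\|w\|/(2\,\mathbb E\psi(U_0)^2)$. This choice of $t$ does not depend on the basis. ∎

## 6. Conclusion

For Lipschitz regression on Gaussian curves under (H1)-(H2), the condition $\sum_j\sqrt j\,a_j<\infty$ is exactly what guarantees quasi-association with exponentially decreasing coefficients. When it holds, a rotation of finitely many principal components is enough, whatever the signs of the dependence. When it fails, some autoregression admits no basis at all.

The criterion is sharp for the class of models with a given covariance operator. An individual rough process, such as an independent one, may still satisfy (Q). The results concern the dependence assumption only, so the small ball and bandwidth conditions of a limit theorem for $\hat F^x$ must be checked separately. Likewise, Theorem 4.1(b) marks a limit of the assumption and does not assert that the estimator is inconsistent.
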